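\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}

\title{\bf The Exact Threshold for Change-Point Factor Analysis under Time-Varying Cross-Sectional Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study factor models with a change point when the white noise may have a different unknown distribution, with strong cross-sectional dependence, at every time point. We find the exact dimension $p$ up to which the change can be detected and dated. Suppose that, in a regime covering a fraction $\gamma$ of the $n$ observations, a linear combination affected by the change has variance at most one and autocovariances $\phi(h)$. Put $\rho=1+2\sum_{h\ge1}\phi(h)^2$. If $p/n$ stays below $\gamma(1-1/\rho)$, a polynomial-time procedure that knows none of the parameters detects the change and locates it to within $O_p(1)$ observations. If $p/n$ stays above this value, no test is uniformly consistent and every estimator has a worst-case error of order $n$, even for Gaussian noise whose covariance is well conditioned and constant during that regime. Homoskedastic Gaussian noise is therefore least favorable. The main tool is a reweighting of the time points that works for every data matrix.
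\end{abstract}

\section{Introduction}

Large panels of time series are commonly summarized by a few latent factors. In the approximate factor model of Bai and Ng (2002), the factors are recognized by their size, so the noise has to be weakly dependent across series. Lam, Yao and Bathia (2011) recognize them instead by their serial dependence. The noise is then white, but its cross-sectional dependence can be strong. Nothing in this definition requires that dependence to stay fixed, and in economic and financial data both volatilities and correlations move. A method for structural breaks should therefore be able to find a change in the loadings while the noise is itself changing.

Liu and Zhang (2019) developed change-point analysis for this model. When the squared norms of the loadings have order $p^{1-\delta}$ and $p^\delta=o(n^{1/2})$, they date the break to within $O_p(p^\delta n^{1/2})$ observations. Their test monitors the variance of a projection and assumes a constant noise covariance. Jia, Hu and Gao (2026) obtain convergence rates for a related criterion based on canonical correlations. For pervasive factors and weakly dependent noise, Bai, Han and Shi (2020) and Duan, Bai and Han (2023) obtain bounded dating errors. Gurdogan and Menz (2026) prove consistency for general errors that are negligible relative to pervasive factors. These results give sufficient conditions for particular methods, and do not say when the problem can be solved.

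Exact thresholds are known for more homogeneous noise. Li, Wang and Yao (2017) find the phase transition of the lag-one sample autocovariance under isotropic noise. Wang and Yao (2017) and Johnstone and Onatski (2020) treat two independent samples that share an unknown noise covariance. Du, Hu and Lepsveridze (2026) give matching algorithms and lower bounds for correlated two-view models with isotropic noise. Such analyses compare the data with a known limiting noise spectrum. That comparison is unavailable when each of the $n$ noise vectors has its own unknown covariance matrix, and the nuisance parameters far outnumber the data.

We show that this heterogeneity within a regime does not move the threshold. The change can be detected, and dated to within $O_p(1)$ observations, when $p/n$ is below $\gamma(1-1/\rho)$. This holds uniformly over a nonparametric class of independent symmetric noises whose laws may change at every time point, and for weak as well as strong factors. Above the same value, both tasks are impossible for Gaussian noise that is homoskedastic during the informative regime. For loadings of bounded norm and noise of bounded spectrum, which is the case $\delta=1$ of Liu and Zhang (2019), the admissible dimension thus grows from $o(n^{1/2})$ to the best possible multiple of $n$, and the error falls from $O_p(pn^{1/2})$ to $O_p(1)$.

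The central step is Proposition~\ref{p:weights}. It shows that no allocation of leverage over time can defeat a suitably reweighted analysis. Its proof uses a variant of an inequality of Friedland and Karlin (1975), and its iteration resembles the one for Lewis weights (Cohen and Peng, 2015). Several other tools are borrowed. Deleting diagonals before taking matrix powers follows non-backtracking methods (Krzakala et al., 2013). The use of random signs to control such powers is related to Anderson and Farrell (2014) and Dudeja, Lu and Sen (2023). Learning a projection on separate data before dating a break follows Wang and Samworth (2018). The lower bound combines a truncated second moment (Perry et al., 2018) with a triangular prior suggested by Giri, Kiefer and Stein (1963).

Section~\ref{s:est} describes the model and constructs the estimator. Section~\ref{s:test} gives the test and the matching lower bound, and Section~\ref{s:conc} concludes. The regularity conditions and all proofs are in the Appendix.

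\section{The Model and Estimation of Its Change Point}\label{s:est}

\subsection{Change-Point Factor Model with Time-Varying Noise}

We observe $y_1,\dots,y_n\in\mathbb R^p$ with
\begin{equation}\label{model}
y_t=\begin{cases}A_1x_{t,1}+\varepsilon_t,&t\le r_0,\\ A_2x_{t,2}+\varepsilon_t,&t>r_0.\end{cases}
\end{equation}
The factors $x_{t,i}\in\mathbb R^{k_i}$ are stationary, with autocovariances $\Gamma_i(h)$ and $\Gamma_i(0)=I$. The noise vectors are independent and symmetric. Their laws need only be regular relative to an unknown positive definite matrix $\Sigma$, on which there is no restriction; see Condition 3 in Appendix A.1. The leading example is
\[
\varepsilon_t\sim N(0,\Sigma_t),\qquad C_0^{-1}\Sigma\preceq\Sigma_t\preceq C_0\Sigma,
\]
where $C_0$ is any fixed constant and the $\Sigma_t$ are otherwise arbitrary. Non-Gaussian laws with nonlinear cross-sectional dependence are also allowed.

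We call a regime \emph{informative} if some $b\in\mathbb R^p$ satisfies, at all times within that regime,
\begin{equation}\label{signal}
\var(b'y_t)\le1,\qquad \operatorname{cov}(b'y_t,b'y_{t+h})=\phi(h)\quad(h\ge1),
\end{equation}
and the factor extracted by $b$ is separated from the loading space of the other regime (Condition 4). Here $\phi$ is a fixed, nonzero, absolutely summable sequence, extended by $\phi(0)=1$ and $\phi(-h)=\phi(h)$. Its spectral density $\sum_h\phi(h)e^{\mathrm ihx}$ is taken to be positive, as the presence of noise requires. Put
\[
\rho=\sum_{h\in\mathbb Z}\phi(h)^2,\qquad c^*=\gamma(1-1/\rho),\qquad 0<\gamma<1.
\]
Let $\cP_1=\cP_1(\gamma,\phi,C_0)$ be the class of models (\ref{model}) that satisfy Conditions 1--4, with an informative regime of length at least $\gamma n$. Let $\cP_0=\cP_0(C_0)$ be the class of models $y_t=Ax_t+\varepsilon_t$ without a change that satisfy Conditions 1 and 3. The noise may vary over time in both classes. Our results are uniform over these classes, so they extend by conditioning to random volatility paths that are independent of the factors and satisfy the conditions almost surely.

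For one factor with loading $A$ and autocorrelation $\Gamma(h)$, one may take $\phi(h)=\vartheta\Gamma(h)$, $h\ge1$, for any $\vartheta\le\max_b\min_t(b'A)^2/\var(b'y_t)$. For an AR(1) factor with coefficient $0.9$ and $\vartheta=\gamma=1/2$, this gives $c^*\approx0.34$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product and $\one$ for a vector of ones. Also,
\[
\Sigma_+=\Sigma+A_1A_1'+A_2A_2',\qquad \Delta_h=A_1\Gamma_1(h)A_1'-A_2\Gamma_2(h)A_2'.
\]

\subsection{Reweighting the Observations}\label{s:weights}

Let $Y$ have rows $y_1',\dots,y_m'$. Take a trial $L\times L$ correlation matrix, discard a few observations so that $L$ divides $m$, and repeat the trial matrix along the diagonal to form an $m\times m$ matrix $\Phi$. Put $R=\Phi\circ\Phi$, and fix $\kappa>1$ and $\tau\in(0,1)$.

For $\omega\in[\tau,1]^m$, let $\Omega=\diag(\omega)$ and let $\widehat P(\omega)$ project onto the column space of $\Omega^{1/2}Y$. Define
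\[
\ell_t=\widehat P(\omega)_{tt},\qquad u_t=1-\ell_t,\qquad S_t(\omega)=\min(\omega_tu_t/\ell_t,\,1/\tau),\qquad \sigma_t=S_t+\omega_t,
\]
with $S_t=1/\tau$ if $\ell_t=0$. The quantity $S_t$ measures how precisely the other observations determine a linear combination at time $t$. We give a time point a large weight when its temporal neighbors are well determined. Starting from $\omega^{(0)}=\one$, iterate
\begin{equation}\label{iter}
\omega^{(a+1)}_t=\max\Big[\tau,\ \min\Big\{1,\ \kappa^{-1}\sum_{s\ne t}R_{ts}S_s(\omega^{(a)})\Big\}\Big].
\end{equation}
At $\omega=\omega^{(a)}$, define a matrix $K$ with zero diagonal by
\begin{equation}\label{kernel}
K_{ts}=\frac{\Phi_{ts}\sigma_s}{(V_t\omega_s)^{1/2}}\quad(t\neq s),\qquad V_t=\max\Big(\tau,\sum_{s\ne t}R_{ts}u_s\sigma_s\Big).
\end{equation}

\begin{proposition}\label{p:weights}
Let $Y$ be any $m\times p$ matrix. Suppose that, for some $\delta\ge\tau$,
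\begin{equation}\label{slack}
\|R\one-\rho\one\|_1\le\delta m,\qquad 1-p/m\ge\kappa(1/\rho+3\delta)+2\delta.
\end{equation}
If $\omega=\omega^{(a)}$ satisfies $\sum_t(\omega_t^{(a)}-\omega_t^{(a+1)})\le2\tau m$, then $\sum_tu_t\omega_t\ge\delta m$ and
\begin{align}
\sum_sK_{ts}^2\ell_su_s&\le1\quad\text{for every }t,\label{noisegain}\\
\sum_{t,s}u_tu_s(\omega_t\omega_s)^{1/2}K_{ts}\Phi_{ts}&\ge\kappa^{1/2}(1-3\tau/\delta)\sum_tu_t\omega_t.\label{gain}
\end{align}
\end{proposition}

Condition (\ref{slack}) can be met when $p/m$ stays below $1-1/\rho$. In the next step, (\ref{noisegain}) prevents the noise from growing, while (\ref{gain}) multiplies the signal by a factor larger than one.

\subsection{Estimating the Dynamic Directions}\label{s:dir}

For an integer $j\ge1$ and $\theta\in(0,1)$, put
\[
\widehat M=\widehat P-\diag(\ell),\qquad \mathcal T=\widehat PK(\widehat MK)^j.
\]
Take the $\lceil\theta n\rceil$ leading left singular vectors of $\mathcal T$, omitting those with singular value zero. Let $\cB$ be the space of all $\beta$ for which $\Omega^{1/2}Y\beta$ lies in their span. This space has small dimension relative to $n$, yet it retains a direction in which the change is visible.

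\begin{proposition}\label{p:dir}
Consider a sequence of models in $\cP_1$ whose first regime is informative. Suppose that $m\le r_0$, $\liminf m/n>0$ and $\limsup p/m<1-1/\rho$. There are a rational trial matrix, rational $\kappa,\tau$, and nonrandom $a=a_n\le\lceil1/\tau\rceil$ with the following property. For every $\alpha>0$ there is $\delta_1>0$ such that, for every $\theta$ and a suitable fixed $j$, with probability at least $1-\alpha-o(1)$,
\[
\|\Sigma_+^{-1/2}\Delta_h\beta\|\ge\delta_1\|\Sigma_+^{1/2}\beta\|
\]
for some nonzero $\beta\in\cB$ and some $1\le h\le\max(L,C_0)$.
\end{proposition}

It is important that $\delta_1$ does not depend on $\theta$. A small reserve of observations then suffices to search within $\cB$.

\subsection{Dating the Change}\label{s:date}

Choose $\zeta,\eta>0$ with $\zeta+7\eta<1$. Divide the sample into consecutive intervals $J_0$, $J_1$, $J_2$, $J_*$, $J_2^+$, $J_1^+$, $J_0^+$. The first six have lengths $\zeta n,\eta n,\eta n,3\eta n,\eta n,\eta n$, up to rounding. For a lag $h\ge1$, let
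\[
\widehat\Gamma_J=\frac1{|J|}\sum_{t,t+h\in J}y_ty_{t+h}',\quad
\widehat\Delta^{(i)}=\widehat\Gamma_{J_i}-\widehat\Gamma_{J_i^+},\quad
\widehat\Sigma_0=\frac1n\sum_{t\in J_0\cup J_0^+}y_ty_t',\quad
\widehat\Sigma=\frac1n\sum_{t=1}^ny_ty_t'.
\]
Compute $\cB$ from $J_0$. Let $(\beta_1,\beta_2)$ maximize $\beta_1'\widehat\Delta^{(2)}\beta_2$ subject to
\[
\beta_1\in\widehat\Sigma_0^{-1}\widehat\Delta^{(1)}\cB,\qquad\beta_2\in\cB,\qquad \beta_1'\widehat\Sigma_0\beta_1=\beta_2'\widehat\Sigma_0\beta_2=1.
\]
For $t,t+h\in J_*$, put $\xi_t=(\beta_1'y_t)(\beta_2'y_{t+h})$, and let $\bar\xi$ be the average of these values. For $r$ in the same range, define
\[
\mathcal C(r)=\frac{|\sum_{t\le r}(\xi_t-\bar\xi)|}{n(\beta_1'\widehat\Sigma\beta_1)^{1/2}(\beta_2'\widehat\Sigma\beta_2)^{1/2}}.
\]
The Cauchy--Schwarz inequality gives $\mathcal C(r)\le1$. We set $\mathcal C=0$ if any step is undefined.

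The data select the tuning parameters. A \emph{configuration} consists of a direction of time, a rational trial matrix, rational $\zeta,\eta,\kappa,\tau,\theta$, and integers $a,j,h$. Fix a list of all configurations, with repetitions allowed, in which the $\nu$th has $a,j,h\le\nu$. Put
\[
T_n=\max_{\nu\le\log n}\ \max_r\ 2^{-\nu}\mathcal C_\nu(r),
\]
and let $\widehat r$ be a maximizing date, expressed in the original direction of time. The procedure needs $O(\log^2n)$ matrix operations. It is invariant under invertible linear transformations of $y_t$, and it does not use the numbers of factors.

\begin{theorem}\label{t:date}
For any $\gamma,\phi,C_0$, if $\limsup p/n<c^*$, then
\[
\lim_{x\to\infty}\ \limsup_{n\to\infty}\ \sup_{\cP_1}\Pr(|\widehat r-r_0|>x)=0.
\]
\end{theorem}

The threshold does not involve $C_0$, which controls how far the noise law can move. One informative regime is enough; the other may contain no factor.

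\section{Testing for a Change Point and Optimality}\label{s:test}

\subsection{A Test that Tolerates Changes in the Noise}

The same statistic distinguishes a change in the loadings from changes in the noise. We reject the hypothesis of no change when $T_n>n^{-1/4}$.

\begin{theorem}\label{t:test}
If $\limsup p/n<1$, then $\sup_{\cP_0}\Pr(T_n>n^{-1/4})\to0$. If $\limsup p/n<c^*$, then $\inf_{\cP_1}\Pr(T_n>n^{-1/4})\to1$.
\end{theorem}

\subsection{The Least Favorable Noise}

The next result applies to all procedures, with no restriction of invariance or computing time.

\begin{theorem}\label{t:lower}
Suppose that $\liminf p/n>c^*$. There is $C_0$ such that, for every $\alpha>0$, there is $\alpha'>0$ for which the following hold for all large $n$.
\begin{enumerate}
\item[(a)] Every test of size at most $\alpha'$ on $\cP_0$ has power at most $\alpha$ at some member of $\cP_1$.
\item[(b)] Every estimator $\widetilde r$ has $\Pr(|\widetilde r-r_0|\le\alpha'n)\le\alpha$ at some member of $\cP_1$.
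\end{enumerate}
These members can be taken to be Gaussian with $\Sigma=I$, and to have one factor and a constant noise covariance in the informative regime.

Conclusion (a) also holds with $r_0=\lceil\gamma n\rceil$ when both regimes have one factor and are informative, with respective indices $\rho_1,\rho_2$, provided that
\begin{equation}\label{two}
\liminf p/n>\max\{\gamma(1-1/\rho_1),\ (1-\gamma)(1-1/\rho_2)\}.
\end{equation}
\end{theorem}

The dating error therefore jumps from order one to order $n$ at $c^*$. By Theorem~\ref{t:test}, the right side of (\ref{two}) is the exact testing threshold when both regimes are informative. The better regime decides the outcome, and two regimes that are individually insufficient cannot be pooled.

\section{Conclusion}\label{s:conc}

When the noise law is unknown and changes over time, a break in the loadings can be found up to the dimension $\gamma(1-1/\rho)n$, and no further. The statement is minimax. Additional knowledge, such as a known noise covariance or loadings that dominate the noise in Euclidean norm, can permit larger dimensions.

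We have not treated the boundary $p/n\to c^*$. The proofs use symmetric noise and symmetric factor autocovariance matrices, and we do not know whether these assumptions can be removed. The search over configurations is designed for the asymptotic theory, and its finite-sample performance has not been studied.

\section*{Appendix A.1. Regularity Conditions}

The constant $C_0\ge1$ and the sequence $\phi$ are fixed. Everything else may depend on $n$.

\medskip\noindent\textbf{Condition 1.} The matrix $A_i$ has rank $k_i$, where $0\le k_i\le C_0$. Each factor process is centered and fourth-order stationary. The matrices $\Gamma_i(h)=\E(x_{t,i}x_{t+h,i}')$ are symmetric, with $\Gamma_i(0)=I$ and $\sum_h\|\Gamma_i(h)\|\le C_0$. For any four coordinates of either process, the absolute fourth cumulants sum over the three lags to at most $C_0$.

\medskip\noindent\textbf{Condition 2.} For $i=1,2$ and all $\beta$,
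\[
\max_{1\le h\le C_0}|\beta'A_i\Gamma_i(h)A_i'\beta|\ge C_0^{-1}\|A_i'\beta\|^2-\beta'\Sigma\beta.
\]

\noindent\textbf{Condition 3.} The $\varepsilon_t$ are independent of each other and of the factors, and $\varepsilon_t$ has the same law as $-\varepsilon_t$. The law of $\Sigma^{-1/2}\varepsilon_t$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(g^2)\le2C_0\E\|\nabla g\|^2$. For every unit vector $v$, the variable $v'\Sigma^{-1/2}\varepsilon_t$ has a density bounded by $C_0$.

\medskip\noindent\textbf{Condition 4.} Both regimes have length at least $n/C_0$. In one regime $i$, of length at least $\gamma n$, some $b$ satisfies (\ref{signal}). Moreover, some $b_*$ satisfies $A_i'b_*=A_i'b$, $A_{3-i}'b_*=0$ and $b_*'\Sigma b_*\le C_0$.

\medskip
The symmetry in Condition 1 holds for one factor, for factors uncorrelated with each other at all lags, and for time-reversible factors. Condition 2 excludes strong factors that are white, and is automatic if $A_i'\Sigma^{-1}A_i\preceq C_0I$. The vector $b_*$ exists, for a suitable $C_0$, if the principal angles between the column spaces of $\Sigma^{-1/2}A_1$ and $\Sigma^{-1/2}A_2$ are bounded away from zero. Condition 4 also permits loadings common to both regimes.

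\section*{Appendix A.2. Lemmas and Proofs}

The positive constants $c,C$ do not depend on $n$. We write $Z=O_*(x_n)$ if $(\E|Z|^q)^{1/q}\le C_qx_n$ for every fixed $q$, uniformly over the indices of $Z$.

Two standard facts are used repeatedly. The logarithmic Sobolev inequality tensorizes, so every $1$-Lipschitz function of $(\Sigma^{-1/2}\varepsilon_t)_t$ is sub-Gaussian about its mean with variance proxy $C_0$ (Ledoux, 2001, Chapter 5). Also, expanding fourth moments in cumulants shows that any two coordinates $x,x^*$ of one factor process satisfy
\begin{equation}\label{qf}
\var\Big(\sum_{t,s}B_{ts}x_tx_s^*\Big)\le C\|B\|_F^2
\end{equation}
for every nonrandom matrix $B$.

\begin{lemma}\label{l:design}
Let $J$ be a nonrandom set of times with $|J|-p\ge\eta n$, and let $Z$ have rows $(\Sigma^{-1/2}\varepsilon_t)'$, $t\in J$.
\begin{enumerate}
\item[(a)] For any fixed subspace $\mathcal X$ of dimension at most $2C_0$, with probability at least $1-Ce^{-cn}$,
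\[
c\sqrt n\|v\|\le\operatorname{dist}(Zv,\mathcal X)\le\|Zv\|\le C\sqrt n\|v\|\quad\text{for all }v.
\]
\item[(b)] Suppose that $J$ contains either none or at least $\eta n$ of the times of each regime. With probability tending to one, $n^{-1}\sum_{t\in J}y_ty_t'$ lies between two positive constant multiples of $\Sigma+\sum_iA_iA_i'$, where the sum is over the regimes met by $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sub-Gaussian tails and nets of the two unit spheres give $\|Z\|\le C\sqrt n$. For a unit vector $v$, the coordinates of $Zv$ are independent with bounded densities. Hence $Zv$ lies in a given ball of radius $2x\sqrt n$ with probability at most $(Cx)^{|J|}$. Suppose that $\|Z\|\le C\sqrt n$ and $\operatorname{dist}(Zv,\mathcal X)\le x\sqrt n$ for some unit $v$. Then such an event occurs for one of $(C/x)^{p+2C_0}$ pairs, taken from nets of the unit sphere and of the ball of radius $C\sqrt n$ in $\mathcal X$. A small constant $x$ proves (a).

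For (b), condition on the factors and let $\mathcal X$ be spanned by their paths, each restricted to its regime. If $Y_J$ is the data matrix, (a) gives $\|Y_Jv\|\ge c\sqrt n\|\Sigma^{1/2}v\|$. So the noise part of $Y_Jv$, and hence also its factor part, has norm at most $C\|Y_Jv\|$. The sample covariances of the factors tend to $I$ by (\ref{qf}), which gives the lower bound. The upper bound follows from the triangle inequality.
\end{proof}

For Lemmas~\ref{l:words}--\ref{l:power}, the times $1,\dots,m$ lie in the informative first regime and $m-p\ge cn$. A \emph{kernel} is a nonrandom block-diagonal matrix with blocks of fixed size $L$, bounded entries and zero diagonal. Let $D$ denote a diagonal matrix of signs. A vector $f$ or matrix $M$ computed from the noise is \emph{flat} if its entries are $O_*(m^{-1/2})$ and multiplying the noise rows by $D$ changes it to $Df$ or $DMD$, respectively.

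\begin{lemma}\label{l:words}
Fix $j\ge0$. If $f,g,M_1,\dots,M_j$ are flat and $K_0,\dots,K_j$ are kernels, then
\[
f'K_0M_1K_1\cdots M_jK_jg=O_*(m^{-1/2}).
\]
For $j\ge1$, the matrix $M_1K_1\cdots K_{j-1}M_j$ is flat.
\end{lemma}

\begin{proof}
By symmetry of the noise, we may replace each $K_i$ by $DK_iD$, where $D$ has independent random signs and is independent of everything else. We prove the bound in this form for arbitrary $f,g,M_i$ with entries $O_*(m^{-1/2})$. Taking $f,g$ to be a row and a column of flat matrices then gives the second claim.

Use induction on $j$. Write the product as $F=f'K_0g_1$, where $g_1=M_1\cdots K_jg$, or $g_1=g$ if $j=0$. Let $K_{i,I}$ be $K_i$ restricted to block $I$, and let a superscript $I$ mean that this block is set to zero in every kernel. By induction, every proper partial product that begins with $f'$ or an $M_i$, and ends with $g$ or an $M_i$, has entries $O_*(m^{-1/2})$. The same holds with block $I$ removed. Removing that block from one kernel at a time therefore gives
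\[
F-F^I=O_*(m^{-1}),\qquad (g_1-g_1^I)_t=O_*(m^{-1}).
\]
Reveal the signs block by block. Since $F^I$ does not depend on the signs in $I$, the martingale differences are $O_*(m^{-1})$. Burkholder's inequality gives $F-\E_DF=O_*(m^{-1/2})$. Finally, $\E_D(K_{0,I}g_1^I)=0$ because $K_0$ has zero diagonal. Thus
\[
\E_DF=\sum_I\E_D\{f'K_{0,I}(g_1-g_1^I)\}=O_*(m\cdot m^{-1/2}\cdot m^{-1}).\qedhere
\]
\end{proof}

Choose coordinates in which $\Sigma+A_1A_1'=I$ and only the first $k=k_1$ rows of $A_1$ are nonzero. Then $Y=(X+e,W)$, where $(e,W)$ is the noise and $X$ is the $m\times k$ common component. The rows of $X$ have symmetric, uniformly summable autocovariances $G(h)$. We have $\Sigma\preceq I$, and the lower right block of $\Sigma$ is the identity. By Lemma~\ref{l:design}(a), the event
\[
\mathcal E=\{\|(e,W)\|\le C\sqrt m,\ W'W\succeq cmI\}
\]
fails with exponentially small probability, also after any one row is deleted. Let $v$ consist of the first $k$ coordinates of $b$, so that $v'G(h)v=\phi(h)$ for fixed $h\ne0$. The density bound gives $\var(b'\varepsilon_t)\ge cb'\Sigma b$, so $\|b\|\le C$.

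Fix a nonrandom $\omega\in[\tau,1]^m$, and let a tilde denote multiplication by $\Omega^{1/2}$. Let $P$ project onto the columns of $\widetilde W$, and put
\begin{gather*}
Q=I-P,\quad M=P-\diag(P_{11},\dots,P_{mm}),\quad \Pi=\E(M\circ M),\\
\bar\ell_t=\E P_{tt},\quad\bar u_t=1-\bar\ell_t,\quad \bar w=m^{-1}\sum_t\bar u_t\omega_t,\\
H_x=m^{-1/2}Q\widetilde X,\quad H_e=m^{-1/2}Q\widetilde e,\quad H=H_x+H_e.
\end{gather*}

\begin{lemma}\label{l:flat}
(a) The matrix $M$ and the columns of $H_e$ are flat. So is $M\diag(\psi)M-\diag(\Pi\psi)$ for every nonrandom $\psi$ with bounded entries. Also $P_{tt}-\bar\ell_t=O_*(m^{-1/2})$, and the largest row norm of $H$ is $o_p(1)$.

(b) We have $\|Hv\|^2\le\bar w+o_p(1)$.
\end{lemma}

\begin{proof}
(a) For two noise matrices in $\mathcal E$, we have $\|(I-P_2)P_1\|\le\|\widetilde W_1-\widetilde W_2\|/s_{\min}(\widetilde W_1)$, and likewise with the indices exchanged. Hence $P$, $M$, $H_e$ and $M\diag(\psi)M$ are $Cm^{-1/2}$-Lipschitz on $\mathcal E$, from the Frobenius norm to the operator norm. Extend each entry to a Lipschitz function on the whole space. Since $\mathcal E^c$ is exponentially unlikely, each entry is within $O_*(m^{-1/2})$ of its mean. By symmetry, the off-diagonal entries of the square matrices and the entries of $H_e$ have mean zero. The diagonal of $M\diag(\psi)M$ has mean $\Pi\psi$. Finally, (\ref{qf}) bounds the fourth moments of the entries of $Q\widetilde X$, so the rows of $H_x$ are uniformly $O_p(m^{-1/4})$.

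(b) Conditioning on the noise and using (\ref{qf}), part (a) and the summability of $G$, we get
\[
\|Hv\|^2=\bar w\,v'G(0)v+m^{-1}f'Qf+o_p(1),\qquad f_t=\omega_t^{1/2}b'\varepsilon_t.
\]
The variable $m^{-1}f'Qf=\|H_ev\|^2$ concentrates as in (a), and
\[
\E(f'Qf)=\sum_t\bar u_t\omega_t\var(b'\varepsilon_t)-\E(f'Mf)+o(m).
\]
By (\ref{signal}), it suffices to show that $\E(f'Mf)\ge-o(m)$.

Let $\widetilde w_t'$ be the rows of $\widetilde W$. Put $B=m(\widetilde W'\widetilde W)^{-1}$ on $\mathcal E$ and $B=0$ elsewhere, and put $g=B\widetilde W'f/m$. Let $B^{(t)},g^{(t)}$ be their versions with row $t$ deleted, which are bounded and independent of that row. Outside an exponentially unlikely event, the Sherman--Morrison formula gives
\begin{gather*}
(Mf)_t=Q_{tt}\widetilde w_t'g^{(t)},\qquad B\widetilde w_t=Q_{tt}B^{(t)}\widetilde w_t,\\
g-g^{(t)}=B\widetilde w_t(f_t-\widetilde w_t'g^{(t)})/m,\qquad B^{(t)}-B=Q_{tt}B^{(t)}\widetilde w_t\widetilde w_t'B^{(t)}/m.
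\end{gather*}
The second line shows that $\|\E g-\E g^{(t)}\|$ and $\|\E B-\E B^{(t)}\|$ tend to zero uniformly in $t$. The vectors $\mu_t=\bar u_t\E(f_t\widetilde w_t)$ have bounded norms; let $\mu$ be their average. Using the first line, with $Q_{tt}=\bar u_t+O_*(m^{-1/2})$, we obtain
\begin{align*}
m^{-1}\E(f'Mf)&=m^{-1}\sum_t\mu_t'\E g^{(t)}+o(1)=\mu'\E g+o(1)\\
&=m^{-1}\sum_t\mu'(\E B^{(t)})\mu_t+o(1)=\mu'(\E B)\mu+o(1).
\end{align*}
The last quadratic form is nonnegative.
\end{proof}

\begin{lemma}\label{l:power}
Let $K$ be a kernel with $\sum_sK_{ts}^2\bar\ell_s\bar u_s\le1$ for every $t$, and put
\[
N=m^{-1}\sum_{t,s}\bar u_t\bar u_s(\omega_t\omega_s)^{1/2}K_{ts}G(s-t).
\]
For every fixed $i\ge1$,
\begin{gather}
H'KH=N+o_p(1),\qquad H'K(MK)^iH=o_p(1),\label{orth}\\
m^{-1}\E\|(MK)^i\|_F^2+\E\|(MK)^iH\|_F^2\le C+o(1),\label{nogrowth}
\end{gather}
where $C$ does not depend on $i$.
\end{lemma}

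\begin{proof}
For $i\ge0$, Lemma~\ref{l:words} gives $H_e'K(MK)^iH_e=o_p(1)$. The terms with one $H_e$ and one $H_x$ have mean zero and variance $O_p(m^{-1})$ given the noise. For the remaining term, put $B=QK(MK)^iQ$, whose operator norm is bounded. By (\ref{qf}),
\[
H_x'K(MK)^iH_x=m^{-1}\sum_{t,s}B_{ts}(\omega_t\omega_s)^{1/2}G(s-t)+o_p(1).
\]
Write $Q=U-M$ with $U$ diagonal. By Lemma~\ref{l:words}, every term in the expansion of $B$ has entries $O_*(m^{-1/2})$, except $UKU$ when $i=0$. The summability of $G$ gives (\ref{orth}).

Next put $F_i=(MK)^iM$. The matrix $M\diag(\psi)M$ equals $\diag(\Pi\psi)$ plus a flat matrix. The matrix $K'\diag(\Pi\psi)K$ equals $\diag\{(K\circ K)'\Pi\psi\}$ plus a kernel. Lemma~\ref{l:words} therefore shows that
\[
F_i'\diag(\psi)F_i-F_{i-1}'\diag\{(K\circ K)'\Pi\psi\}F_{i-1}
\]
is flat. Iterating, $F_i'F_i-\diag(\psi_i)$ is flat, where $\psi_i=\Pi\{(K\circ K)'\Pi\}^i\one$.

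Since $P^2=P$, we have $(\Pi\one)_t=\E\{P_{tt}(1-P_{tt})\}\le\bar\ell_t\bar u_t$. Thus $(K\circ K)\Pi\one\le\one$, and
\[
\one'\psi_i=\one'\Pi\{(K\circ K)\Pi\}^i\one\le m.
\]
It follows that $\E\|F_i\|_F^2\le m+o(m)$. This bounds the first term of (\ref{nogrowth}), and also the contribution of $H_x$ to the second. For a column $g$ of $H_e$, Lemma~\ref{l:words} gives
\[
\E\|F_iKg\|^2=\sum_t\{(K\circ K)'\psi_i\}_t\,\E g_t^2+o(1)\le C+o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:fresh}
Use coordinates in which $\Sigma_+=I$; under $\cP_0$, take $A_1=A_2=A$. Let $J$ be a nonrandom interval. The subspaces and vectors below may depend on the factors and on the noise outside $J$.
\begin{enumerate}
\item[(a)] Suppose that $J$ lies in regime $i$, $|J|\ge cn$, and $h$ is fixed. Uniformly over unit vectors $\beta_1,\beta_2$ in two subspaces of dimension at most $d\le n$,
\[
|\beta_1'\{\widehat\Gamma_J-A_i\Gamma_i(h)A_i'\}\beta_2|\le C(d/n)^{1/2}+o_p(1).
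\]
\item[(b)] For unit vectors $\beta_1,\beta_2$, put $\mu_i=\beta_1'A_i\Gamma_i(h)A_i'\beta_2$. For $t,t+h\in J$ with $t$ in regime $i$, put $e_t=(\beta_1'y_t)(\beta_2'y_{t+h})-\mu_i$. The largest absolute partial sum of the $e_t$ over a given interval of length $l$ has second moment at most $Cl\log^2(2l)$. The constant may depend on $h$ under $\cP_1$, but not under $\cP_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts, the products of two factors are controlled by (\ref{qf}), uniformly in the vectors, because $\|A_i\|\le1$. For the other terms, condition on the factors and on the noise outside $J$.

In (a), the sums with one noise vector are sub-Gaussian with variance proxy $Cn$, on an event of probability tending to one. The sum with two noise vectors splits, according to the parity of $\lfloor t/h\rfloor$, into two sums of independent centered sub-exponential variables. Bernstein's inequality and two nets of size $9^d$ finish the proof.

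In (b), each of the three sequences involving noise is orthogonal. At most $h$ terms straddle $r_0$, and they have bounded second moments. Hence $\E(\sum_{t\in I}e_t)^2\le C|I|$ for every interval $I$. The Rademacher--Menshov inequality turns this into the stated maximal bound (Serfling, 1970).
\end{proof}

The last two lemmas serve the lower bound, and their notation is local.

\begin{lemma}\label{l:angle}
For each $\theta\in(0,1)$ there are $\epsilon,C>0$ with the following property. Let $w\sim N(0,\Lambda)$ in $\mathbb R^d$, where $d\ge C$ and $\Lambda$ has condition number at most $1+\epsilon$. The cotangent of the angle between $w$ and any fixed nonzero vector has density at most $C\sqrt d\,(1+x^2)^{-(1-\theta)d/2}$.
\end{lemma}

\begin{proof}
Assume that $I\preceq\Lambda\preceq(1+\epsilon)I$, and write the cotangent as $w_1/\|w_{-1}\|$. Given $w_{-1}$, the variable $w_1$ is normal with mean $\mu$ and variance in $[1,1+\epsilon]$. Here $\mu$ is centered normal with variance at most $\epsilon$. Put $s=\theta/3$, and use $(y-\mu)^2\ge(1-s)y^2-\mu^2/s$. The density at $x$ is at most
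\[
\E\Big[\|w_{-1}\|e^{\mu^2/(2s)}\exp\Big\{-\frac{(1-s)x^2\|w_{-1}\|^2}{2(1+\epsilon)}\Big\}\Big].
\]
If $\epsilon\le s^2/4$, H\"older's inequality with exponents $2/s$, $2/s$ and $1/(1-s)$ bounds this by
\[
C\sqrt d\,\{1+x^2/(1+\epsilon)\}^{-(1-s)(d-1)/2}.
\]
Finally, $1+x^2/(1+\epsilon)\ge(1+x^2)^{1/(1+\epsilon)}$.
\end{proof}

\begin{lemma}\label{l:contig}
Suppose that $\liminf p/m>1-1/\rho$. There are a random unit vector $u$ and a random $p\times p$ matrix $F$, with $\Pr(cI\preceq F'F\preceq CI)\to1$, for which the following holds. Let $X$ be an $m\times p$ standard Gaussian matrix, and let
\[
z\sim N(0,\Gamma),\qquad\Gamma=\{\phi(t-s)\}_{t,s\le r}\oplus I_{m-r},
\]
with $X$, $z$ and $(u,F)$ independent. Let $\mathbb Q$ be the law of $XF$, and let $\mathbb P_r$ be the law of $\{zu'+X(I-uu')\}F$. For every sequence $m/2\le r\le m$, $\mathbb P_r$ is contiguous to $\mathbb Q$.
\end{lemma}

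\begin{proof}
Independent standard normal columns can be appended to both models. We may therefore assume that $p=Bq$ with $q=\lfloor c_1m/B\rfloor$, where $1-1/\rho<c_1<1$ and the constant $B$ will be large. Choose $\theta>0$ so small that
\begin{equation}\label{sub}
\varkappa\rho'<1-\theta,\qquad\text{where }\varkappa=1-(1-2\theta)c_1,\quad\rho'=(1+\theta)\rho,
\end{equation}
and take $\epsilon$ from Lemma~\ref{l:angle}.

\emph{Step 1: the prior.} Split the columns into $B$ blocks of size $q$. Define $Y=XF$ recursively by $Y_i=X_i+Y_{<i}T_i$, where $T_i$ has independent $N(0,\lambda_i/m)$ entries. Then $F=(I-T)^{-1}$ with $T$ strictly block triangular. For fixed $\lambda_i$, both $F$ and $F^{-1}$ are bounded with probability tending to one. Put
\[
a=m/q>B,\qquad t_i=\frac{a(B-i)}{B(a-i)},\qquad s_i=t_{i-1}-t_i>0.
\]
Independently, let $v$ have independent blocks $v_i\sim N(0,s_iI_q/q)$, and set $u=v/\|v\|$ and $w=Xv$. We also write $\mathbb Q$ for the law of $(Y,w)$.

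Let $D_i=(I+\lambda_iY_{<i}Y_{<i}'/m)^{-1}$. Given $Y$, the columns of $X$ are independent and Gaussian. Block $i$ has mean $D_iY_i$ and column covariance $I-D_i$. Hence we may write
\[
w=\sum_iD_iY_iv_i+\sum_i\|v_i\|(I-D_i)^{1/2}g_i,
\]
with independent standard normal vectors $g_i$. Let $\widetilde{\mathbb Q}$ be the law of $(Y,w)$ obtained on replacing $\|v_i\|$ by $s_i^{1/2}$. Since $\|v_i\|^2/s_i\sim\chi_q^2/q$,
\begin{equation}\label{kl}
\mathrm{KL}(\mathbb Q,\widetilde{\mathbb Q})\le\frac{mB}2\,\E\{\chi_q^2/q-1-\log(\chi_q^2/q)\}=O(1).
\end{equation}
Under $\widetilde{\mathbb Q}$, the conditional law of $w$ given $Y$ is $N(0,\Lambda)$, where
\[
\Lambda=\sum_is_i(D_iY_iY_i'D_i/q+I-D_i).
\]

\emph{Step 2: $\Lambda$ is nearly a multiple of a projection.} Let $P_i$ project onto the first $i$ blocks of $Y$. With probability tending to one, $s_{\min}(Y_{<i})/\sqrt m$ exceeds a positive constant that does not depend on $\lambda_i,\dots,\lambda_B$. Choosing the $\lambda_i$ successively, we can therefore make $\|P_{i-1}D_i\|$ smaller than any given constant. Now
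\[
I-D_i=P_{i-1}-P_{i-1}D_i,\qquad D_iY_i=(I-P_{i-1})X_i+P_{i-1}D_iY_i.
\]
Given $Y_{<i}$, the last matrix has independent $N(0,P_{i-1}D_i)$ columns, so its norm divided by $\sqrt m$ is as small as we wish. By the usual bounds on Gaussian singular values, the $q$ squared singular values of $(I-P_{i-1})X_i$ are $q(a-i+1)\{1+O(B^{-1/2})\}$ with probability tending to one. Thus, up to an arbitrarily small error, $\Lambda$ lies between $1\pm O(B^{-1/2})$ times
\[
\sum_i\{s_i(a-i+1)+t_i\}(P_i-P_{i-1})=(a/B)P_B.
\]
Its range lies in that of $P_B$. Choose $B$ first, and then the $\lambda_i$. The event $\mathcal G$ that $\Lambda$ has rank $p$, with condition number at most $1+\epsilon$ on its range, then has probability tending to one.

\emph{Step 3: inserting the factor.} Let $\varphi$ be the density of $z/\|z\|$ relative to the uniform law on the sphere. Multiply $\mathbb Q$ and $\widetilde{\mathbb Q}$ by $\varphi(w/\|w\|)$ to obtain $\mathbb Q^\varphi$ and $\widetilde{\mathbb Q}^\varphi$. Both original laws are invariant under $(Y,w)\mapsto(OY,Ow)$ for orthogonal $O$. So $w/\|w\|$ is uniform and independent of every invariant statistic, including $d\mathbb Q/d\widetilde{\mathbb Q}$ and $1_{\mathcal G}$. Consequently (\ref{kl}) also holds for the tilted laws, and $\widetilde{\mathbb Q}^\varphi(\mathcal G)\to1$.

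Under $\mathbb Q^\varphi$, the matrix $Y$ is generated as under $\mathbb P_r$, except that $\|z\|^2$ is replaced by an independent $\chi_m^2$ variable. Given its direction, the original $z$ has $\|z\|^2\sim s\chi_m^2$, where $s=z'z/(z'\Gamma^{-1}z)=1+O_p(m^{-1/2})$ because $\tr\Gamma=m$. The conditional Kullback--Leibler divergence is $m(s-1-\log s)/2=O_p(1)$. Bounded divergence implies contiguity. It therefore remains to prove that the $Y$-marginal of $\widetilde{\mathbb Q}^\varphi$ is contiguous to $\mathbb Q$.

\emph{Step 4: the second moment.} Divide the range of the spectral density of $\phi$ into finitely many nondegenerate intervals whose endpoints have ratio at most $1+\epsilon$. They contain all eigenvalues of $\Gamma$. By Szeg\H{o}'s theorem, interval $e$ contains $\pi_em$ eigenvalues, with $\pi_e$ bounded away from zero. Let $z_e$ be the corresponding independent components of $z$, and put $\alpha_e=\|z_e\|^2/\|z\|^2$. Since $\tr\Gamma^2\le\rho m$, the law of large numbers and the Cauchy--Schwarz inequality show that the set of directions
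\[
\mathcal H=\Big\{\sum_e\alpha_e^2/\pi_e\le\rho'\Big\}
\]
has probability tending to one. Put $\mathcal L=\E_{\widetilde{\mathbb Q}}\{(\varphi1_{\mathcal H})(w/\|w\|)\mid Y\}$. By Cauchy--Schwarz, it suffices to bound $\E_{\mathbb Q}(\mathcal L^21_{\mathcal G})$.

Draw $w,w^*$ independently given $Y$. On $\mathcal G$, the joint law of their directions is rotation invariant. Its density relative to two independent uniform directions is thus the ratio of the densities of the cotangent of the angle. For uniform directions, that density is at least $c\sqrt m(1+x^2)^{-m/2}$. Put $\psi(s)=-\log(1-s^2)$, and let $z^*$ be an independent copy of $z$. Lemma~\ref{l:angle}, applied in the range of $\Lambda$, gives
\begin{equation}\label{second}
\E_{\mathbb Q}(\mathcal L^21_{\mathcal G})\le C\,\E\big[e^{\varkappa m\psi\{\cos(z,z^*)\}/2}\,1_{\mathcal H}(z)1_{\mathcal H}(z^*)\big].
\end{equation}
Let $c_e=\cos(z_e,z_e^*)$; these variables are independent. We have $\cos(z,z^*)=\sum_e(\alpha_e\alpha_e^*)^{1/2}c_e$, and the coefficients sum to at most one. When both directions lie in $\mathcal H$, the Jensen and Cauchy--Schwarz inequalities give, for every integer $l\ge1$,
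\[
\cos^{2l}(z,z^*)\le\Big\{\sum_e(\alpha_e\alpha_e^*)^{1/2}|c_e|^l\Big\}^2\le\rho'\sum_e\pi_ec_e^{2l}.
\]
Dividing by $l$ and summing yields $\psi\{\cos(z,z^*)\}\le\rho'\sum_e\pi_e\psi(c_e)$. Applying Lemma~\ref{l:angle} to each component, we bound (\ref{second}) by
\[
C\prod_e\int\sqrt m\,(1+x^2)^{-(1-\theta-\varkappa\rho')\pi_em/2}\,dx,
\]
which is $O(1)$ by (\ref{sub}).
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{p:weights}.}
The variational formula for leverage gives
\[
\omega_tu_t/\ell_t=\inf\Big\{\sum_{s\ne t}\omega_s(\beta'y_s)^2:\ \beta'y_t=1\Big\}.
\]
So $S(\omega)$ is nondecreasing in $\omega$, and the iterates (\ref{iter}) decrease. Write $\omega^+=\omega^{(a+1)}\le\omega$. The inequality $S_t\ell_t\le\omega_tu_t$ gives both $\sigma_t\ell_t\le\omega_t$ and $u_t\sigma_t\ge S_t$. The first of these proves (\ref{noisegain}), for any values $\ell_t\in[0,1]$.

Let $F=\{t:\omega_t<1\}$. For $t\in F$ we have $\omega_t^+<1$, so $\sum_{s\ne t}R_{ts}S_s\le\kappa\omega_t$ and $(RS)_t\le\kappa\sigma_t$. Put $d_t=S_t/(\kappa\sigma_t)$ on $F$ and $d_t=0$ elsewhere. Then $d_t(RS)_t\le S_t$. On the support of $d$, we have $2d_td_s\le d_t^2S_s/S_t+d_s^2S_t/S_s$, whence
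\[
d'Rd\le\sum_{t:d_t>0}d_t^2(RS)_t/S_t\le\sum_td_t.
\]
The matrix $R$ is positive semidefinite by the Schur product theorem. Since $0\le d_t\le1$ and $\rho\ge1$, condition (\ref{slack}) yields
\[
0\le(d-\one/\rho)'R(d-\one/\rho)\le-\sum_td_t+m/\rho+3\delta m.
\]
Also $u_t\le S_t/\sigma_t+\tau$, whether or not $S_t$ is truncated, and $\sum_tu_t\ge m-p$. Therefore
\[
\sum_tu_t\omega_t\ge\sum_{t\notin F}u_t\ge m-p-\kappa(1/\rho+3\delta)m-\tau m\ge\delta m.
\]

The left side of (\ref{gain}) equals $\sum_tu_t(\omega_t/V_t)^{1/2}V_t^0$, where $V_t^0=\sum_{s\ne t}R_{ts}u_s\sigma_s\ge\sum_{s\ne t}R_{ts}S_s$. If $\omega_t^+>\tau$, then $V_t=V_t^0\ge\kappa\omega_t^+$. In every case, it follows that $(\omega_t/V_t)^{1/2}V_t^0\ge\kappa^{1/2}(\omega_t^+-\tau)$. The sum is thus at least $\kappa^{1/2}(\sum_tu_t\omega_t-3\tau m)$, which proves (\ref{gain}).\qed

\medskip\noindent\textbf{Proof of Proposition~\ref{p:dir}.}
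We use the coordinates introduced before Lemma~\ref{l:flat}.

\emph{Step 1: tuning.} Choose $\kappa>1$ and $\delta>0$ so that the second inequality in (\ref{slack}) holds for large $n$. Choose $L$ so that the first holds, with $\delta/2$ in place of $\delta$, for the trial matrix $\{\phi(t-s)\}_{t,s\le L}$. Choose $\tau$ with $\kappa^{1/2}(1-3\tau/\delta)>\lambda_0>1$. Finally, approximate the trial matrix by a rational correlation matrix. We always have $|K_{ts}|\le2\tau^{-2}$. For a close enough approximation, (\ref{slack}) still holds and Proposition~\ref{p:weights}, whenever it applies, gives
\begin{equation}\label{truegain}
\sum_{t,s}u_tu_s(\omega_t\omega_s)^{1/2}K_{ts}\phi(s-t)\ge\lambda_0\sum_tu_t\omega_t\ge\lambda_0\delta m.
\end{equation}

\emph{Step 2: the weights are asymptotically nonrandom.} For nonrandom $\omega$, Lemma~\ref{l:design}(b) shows that $B=H'H$ has eigenvalues in $[c,C]$ with probability tending to one. Moreover,
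\[
\widehat P(\omega)=P+HB^{-1}H'.
\]
By Lemma~\ref{l:flat}(a), $\max_t|\ell_t-\bar\ell_t|=o_p(1)$, and $\widehat M=M+HB^{-1}H'+o_p(1)$ in operator norm.

For every $Y$, we have $\|\widehat P(\omega)-\widehat P(\omega^*)\|\le C\|\omega-\omega^*\|_\infty$; apply the projection bound in Lemma~\ref{l:flat} to an orthonormal basis of the columns of $Y$. The formulas (\ref{iter}) and (\ref{kernel}) are Lipschitz in $(\omega,\ell)$ in the supremum norm. Define nonrandom $\bar\omega^{(a)}$ and $\bar K$ by these formulas, with $\bar\ell$ in place of $\ell$. By induction, for bounded $a$,
\[
\|\omega^{(a)}-\bar\omega^{(a)}\|_\infty+\|K-\bar K\|=o_p(1).
\]
By telescoping, some nonrandom $a\le\lceil1/\tau\rceil$ has $\sum_t(\bar\omega_t^{(a)}-\bar\omega_t^{(a+1)})\le\tau m$. For this $a$, (\ref{truegain}) holds with probability tending to one.

From now on, $P,M,H,N$ are computed from $\bar\omega^{(a)}$ and $\bar K$, and we write $K$ for $\bar K$. Lemma~\ref{l:power} applies, because (\ref{noisegain}) holds for any values of the leverages. For fixed $j$,
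\begin{equation}\label{T}
\mathcal T=\widehat PK\{(M+HB^{-1}H')K\}^j+o_p(1)
\end{equation}
in operator norm, and $\widehat PH=H+o_p(1)$. The constants below do not depend on $j$ or $\theta$.

\emph{Step 3: amplification.} By (\ref{truegain}) and Lemma~\ref{l:flat}(b),
\[
v'Nv\ge\lambda_0\bar w-o(1),\qquad v'Bv\le\bar w+o_p(1),\qquad\bar w\ge\delta-o(1).
\]
The matrix $N$ is symmetric and bounded. Fix $\lambda_1\in(1,\lambda_0)$, and expand $B^{1/2}v$ in eigenvectors of $B^{-1/2}NB^{-1/2}$. With probability tending to one, there are $\lambda\ge\lambda_1$ and $v_1$ with
\[
Nv_1=\lambda Bv_1,\qquad v_1'Bv_1=1,\qquad v'Bv_1\ge c.
\]
Put $g=Hv_1$, a unit vector. Induction on $j$ using (\ref{orth}) gives
\[
\lambda^{-j}\mathcal Tg=\widehat PK\sum_{i=0}^j\lambda^{-i}(MK)^ig+o_p(1),\qquad \lambda^{-j}H'\mathcal Tg=\lambda Bv_1+o_p(1).
\]
The main term of (\ref{T}) differs from $\widehat PK(MK)^j$ by a matrix of rank at most $jk$. Thus, with $d=\lceil\theta n\rceil$, the $(d+1)$st singular value of $\mathcal T$ is at most $C\|(MK)^j\|_F/(d-jk)^{1/2}+o_p(1)$. Apply (\ref{nogrowth}) and Markov's inequality to this bound and to $\sum_{i\le j}\lambda_1^{-i}\|(MK)^iH\|$. With probability at least $1-\alpha-o(1)$,
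\[
\|\lambda^{-j}\mathcal Tg\|\le C_\alpha,\qquad s_{d+1}(\mathcal T)\le C_\alpha\theta^{-1/2}.
\]
Project $\lambda^{-j}\mathcal Tg$ onto the retained singular vectors. This changes it by at most $C_\alpha\theta^{-1/2}\lambda_1^{-j}$. The projection equals $m^{-1/2}\Omega^{1/2}Y\beta$ for some $\beta\in\cB$, and $\|\beta\|\le CC_\alpha$ by Lemma~\ref{l:design}(b). Let $\beta_{[k]}$ denote the first $k$ coordinates of $\beta$. Since $m^{-1/2}H'\Omega^{1/2}Y\beta=B\beta_{[k]}+o_p(1)$,
\[
\|\beta_{[k]}-\lambda v_1\|\le CC_\alpha\theta^{-1/2}\lambda_1^{-j}+o_p(1).
\]
For large fixed $j$, it follows that $v'N\beta_{[k]}\ge c$.

\emph{Step 4: the change is visible.} The matrix $N$ is a combination of $G(1),\dots,G(L-1)$ with bounded coefficients. By Condition 4, some $h<L$ therefore has
\[
|b_*'\Delta_h\beta|=|v'G(h)\beta_{[k]}|\ge c.
\]
As $b_*'\Sigma_+b_*\le C_0+1$, we get $\|\Sigma_+^{-1/2}\Delta_h\beta\|\ge c$. Note that $\beta'\Sigma_+\beta=\|\beta\|^2+\|A_2'\beta\|^2$. If $\|A_2'\beta\|^2\le2C_0\|\beta\|^2$, this quantity is bounded, and the claim follows. Otherwise, Condition 2 gives an $h\le C_0$ with
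\[
|\beta'\Delta_h\beta|\ge C_0^{-1}\|A_2'\beta\|^2-\|\beta\|^2\ge c\,\beta'\Sigma_+\beta,
\]
which also proves the claim.\qed

\medskip\noindent\textbf{Proof of Theorems~\ref{t:date} and \ref{t:test}.}
It suffices to consider arbitrary sequences of models, and we may pass to subsequences. Use coordinates in which $\Sigma_+=I$. By Lemma~\ref{l:design}(b), $\widehat\Sigma$ has eigenvalues in $[c,C]$ with probability tending to one. For every configuration, $\beta_1,\beta_2$ do not use the observations in $J_*$. Rescaling them to unit length leaves $\mathcal C$ unchanged, so Lemma~\ref{l:fresh}(b) applies.

Under $\cP_0$, summing the bounds of that lemma with weights $2^{-\nu}$ gives $T_n=O_p(n^{-1/2}\log n)$. This proves the first assertion of Theorem~\ref{t:test}.

Under $\cP_1$, reverse time if necessary, so that the first regime is informative and $r_0/n\to\gamma_0\ge\gamma$. Choose rational $\zeta,\eta$ with
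\[
\zeta+3\eta<\gamma_0<\zeta+4\eta,\qquad\zeta+7\eta<1,\qquad\limsup p/n<\zeta(1-1/\rho).
\]
Then $\widehat\Sigma_0$ also has eigenvalues in $[c,C]$ with probability tending to one. Fix $\alpha>0$, and work on the event of Proposition~\ref{p:dir}, with its vector $\beta$ scaled to unit length. Only finitely many values of $a$ and $h$ occur, so we may treat each separately.

Lemma~\ref{l:fresh}(a) with $d=p$ shows that $\beta^\dagger=\widehat\Sigma_0^{-1}\widehat\Delta^{(1)}\beta$ has norm at most $C$. With $d=1$, it gives
\[
(\beta^\dagger)'\Delta_h\beta=(\widehat\Sigma_0^{-1}\Delta_h\beta)'\widehat\Delta^{(1)}\beta=\beta'\Delta_h\widehat\Sigma_0^{-1}\Delta_h\beta+o_p(1)\ge c\delta_1^2+o_p(1).
\]
So some admissible pair in Section~\ref{s:date} has $\beta_1'\Delta_h\beta_2\ge\delta_2$, where $\delta_2>0$ does not depend on $\theta$. By Lemma~\ref{l:fresh}(a) again, replacing $\Delta_h$ by $\widehat\Delta^{(2)}$ changes this form by at most $C\theta^{1/2}+o_p(1)$, uniformly over admissible pairs. For small $\theta$, the selected pair therefore has $\beta_1'\Delta_h\beta_2\ge\delta_2/2$. The break lies in the middle third of $J_*$, so Lemma~\ref{l:fresh}(b) gives $\mathcal C(r_0)\ge c\eta\delta_2-o_p(1)$. The configurations used have bounded indices in the list. Hence there is $t_\alpha>0$ with
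\[
\liminf_n\Pr(T_n\ge t_\alpha)\ge1-\alpha.
\]
Since $\alpha$ is arbitrary, Theorem~\ref{t:test} follows.

On the event $T_n\ge t_\alpha$, the selected configuration has $\nu\le\log_2(1/t_\alpha)$ and $\max_r\mathcal C_\nu(r)\ge t_\alpha$. Fix any of these finitely many configurations, and use the notation of Lemma~\ref{l:fresh}(b). The process $\sum_{t\le r}(\xi_t-\bar\xi)$ is the sum of $\sum_{t\le r}(e_t-\bar e)$, which is uniformly $o_p(n)$, and a tent function with vertex $r_0$. The tent is zero if $r_0$ is outside the window.

If this configuration is selected, then, outside an event of vanishing probability, the tent has absolute height at least $ct_\alpha n$. Both of its slopes are then at least $ct_\alpha$ in absolute value, and the process has the same sign at $\widehat r$ and $r_0$. Comparing these two values gives
\[
(ct_\alpha-|\bar e|)\,|\widehat r-r_0|\le\Big|\sum_{t\text{ between }r_0\text{ and }\widehat r}e_t\Big|,\qquad\bar e=o_p(1).
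\]
Apply Lemma~\ref{l:fresh}(b) on the ranges $2^{l-1}<|r-r_0|\le2^l$. This yields
\[
\limsup_n\Pr(|\widehat r-r_0|>x)\le\alpha+C_\alpha\sum_{l:2^l\ge x}(l+1)^22^{-l}.
\]
Let $x\to\infty$, and then $\alpha\to0$.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{t:lower}.}
Choose $\gamma<\gamma_1<\min(1,2\gamma)$ so that $m=\lfloor\gamma_1n\rfloor$ satisfies $\liminf p/m>1-1/\rho$. Generate the first $m$ observations from $\mathbb Q$ or $\mathbb P_{r_0}$ of Lemma~\ref{l:contig}, with $\gamma n\le r_0\le m$. Generate the others independently from $N(0,I)$.

Condition on $(u,F)$ with $cI\preceq F'F\preceq CI$. Under $\mathbb Q$, the data are independent Gaussian noise, so the model belongs to $\cP_0$ for large $C_0$. Under $\mathbb P_{r_0}$, let $s\in(0,1)$ be the minimum of the spectral density of $\phi$. For $t\le r_0$, write $z_t=(1-s)^{1/2}x_t+s^{1/2}e_t$, where $x_t$ is stationary Gaussian with unit variance and $e_t$ is independent standard Gaussian white noise. This is model (\ref{model}) with
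\[
A_1=(1-s)^{1/2}F'u,\qquad k_2=0,\qquad b=b_*=F^{-1}u.
\]
The noise covariance is $F'\{I-(1-s)uu'\}F$ for $t\le r_0$, then $F'F$ up to time $m$, and then $I$. Conditions 1--4 hold with $\Sigma=I$ and a fixed $C_0$. Both mixtures thus put probability tending to one on the required classes.

Contiguity holds along every sequence of dates. Hence, given $\alpha$, there is $\alpha_1>0$ such that, for all large $n$ and all these dates, every event of null probability at most $\alpha_1$ has alternative probability at most $\alpha/2$. A test of size at most $\alpha_1/2$ therefore has average power at most $\alpha/2$, which proves (a). For (b), take $\lceil1/\alpha_1\rceil$ evenly spaced dates $r$ in $[\gamma n,m]$. For small $\alpha'$, the events $\{|\widetilde r-r|\le\alpha'n\}$ are disjoint, so one of them has null probability at most $\alpha_1$. Taking $r_0$ to be that date proves (b).

Under (\ref{two}), apply Lemma~\ref{l:contig} independently to the two regimes, with $r=m$ equal to the length of the regime. Rotate the coordinates of the second regime by an independent uniform orthogonal matrix, under both hypotheses. The product of the alternatives is contiguous to the product of the nulls, and the latter is again pure noise. The two loading vectors have norms bounded above and below, and their angle tends to $\pi/2$ in probability. So a vector $b_*$ as in Condition 4 exists for each regime, and the proof of (a) applies.\qed

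\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, G. W. and Farrell, B. (2014), ``Asymptotically liberating sequences of random unitary matrices,'' \emph{Advances in Mathematics}, 255, 381--413.

Bai, J., Han, X. and Shi, Y. (2020), ``Estimation and inference of change points in high-dimensional factor models,'' \emph{Journal of Econometrics}, 219, 66--100.

Bai, J. and Ng, S. (2002), ``Determining the number of factors in approximate factor models,'' \emph{Econometrica}, 70, 191--221.

Cohen, M. B. and Peng, R. (2015), ``$\ell_p$ row sampling by Lewis weights,'' \emph{Proceedings of the 47th ACM Symposium on Theory of Computing}, 183--192.

Du, H., Hu, H. and Lepsveridze, S. (2026), ``Optimal spectral algorithms for correlated two-view models in high dimensions,'' arXiv:2605.19364.

Duan, J., Bai, J. and Han, X. (2023), ``Quasi-maximum likelihood estimation of break point in high-dimensional factor models,'' \emph{Journal of Econometrics}, 233, 209--236.

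Dudeja, R., Lu, Y. M. and Sen, S. (2023), ``Universality of approximate message passing with semirandom matrices,'' \emph{The Annals of Probability}, 51, 1616--1683.

Friedland, S. and Karlin, S. (1975), ``Some inequalities for the spectral radius of non-negative matrices and applications,'' \emph{Duke Mathematical Journal}, 42, 459--490.

Giri, N., Kiefer, J. and Stein, C. (1963), ``Minimax character of Hotelling's $T^2$ test in the simplest case,'' \emph{The Annals of Mathematical Statistics}, 34, 1524--1535.

Gurdogan, H. and Menz, G. (2026), ``A sharp signal-to-noise threshold for quasi-maximum likelihood breakpoint estimation,'' arXiv:2609.12271.

Jia, L., Hu, S. and Gao, Z. (2026), ``Structural change detection in high-dimensional transformed factor models via canonical correlation analysis,'' arXiv:2606.01553.

Johnstone, I. M. and Onatski, A. (2020), ``Testing in high-dimensional spiked models,'' \emph{The Annals of Statistics}, 48, 1231--1254.

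Krzakala, F., Moore, C., Mossel, E., Neeman, J., Sly, A., Zdeborov\'a, L. and Zhang, P. (2013), ``Spectral redemption in clustering sparse networks,'' \emph{Proceedings of the National Academy of Sciences}, 110, 20935--20940.

Lam, C., Yao, Q. and Bathia, N. (2011), ``Estimation of latent factors for high-dimensional time series,'' \emph{Biometrika}, 98, 901--918.

Ledoux, M. (2001), \emph{The Concentration of Measure Phenomenon}, American Mathematical Society.

Li, Z., Wang, Q. and Yao, J. (2017), ``Identifying the number of factors from singular values of a large sample auto-covariance matrix,'' \emph{The Annals of Statistics}, 45, 257--288.

Liu, X. and Zhang, T. (2019), ``Factor analysis for high-dimensional time series with change point,'' arXiv:1907.09522.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018), ``Optimality and sub-optimality of PCA I: Spiked random matrix models,'' \emph{The Annals of Statistics}, 46, 2416--2451.

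Serfling, R. J. (1970), ``Moment inequalities for the maximum cumulative sum,'' \emph{The Annals of Mathematical Statistics}, 41, 1227--1234.

Wang, Q. and Yao, J. (2017), ``Extreme eigenvalues of large-dimensional spiked Fisher matrices with application,'' \emph{The Annals of Statistics}, 45, 415--460.

Wang, T. and Samworth, R. J. (2018), ``High dimensional change point estimation via sparse projection,'' \emph{Journal of the Royal Statistical Society: Series B}, 80, 57--83.
\par}

\end{document}
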